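# Measure Selection without Obstinacy: Prime Constraint Sets and a Repair of Center of Mass

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaeger (1998) asked which rules for selecting a probability measure from a constraint set suit the view that constraints are statistical evidence. As a first condition he proposed that the selection lie in the relative interior of the set. Center of mass meets this condition, but violates several of the principles that characterize maximum entropy. We show, for closed convex sets on finite state spaces, that only one of these principles, obstinacy, has to be given up. We identify an open dense class of *prime* constraint sets, and prove that every choice on primes that respects renaming extends uniquely to a set-valued selection function commuting with products and substitution. A continuous choice has a continuous extension of this kind after being changed on an arbitrarily small neighborhood of the non-prime sets. In particular, there is a continuous, point-valued, interior selection function that satisfies all the Paris–Vencovská principles except obstinacy, and equals center of mass outside an arbitrarily small neighborhood of a closed nowhere dense family of sets.

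## 1 INTRODUCTION

Probabilistic information often determines only a set $M$ of measures, from which a reasoner then has to select. The best known argument about how to do so is axiomatic. Shore and Johnson (1980) and Paris and Vencovská (1990) list principles that a selection rule should obey, and conclude that entropy is to be maximized.

Jaeger (1998) questioned this conclusion. Told that a coin's chance of heads lies in $[0.6,0.9]$, one would guess $0.75$, whereas maximum entropy gives $0.6$. His explanation is that we treat $M$ as evidence, and look for the measure most likely to have produced it. He asked how this idea could be made formal and which selection functions would comply, and he offered one condition: the selection should lie in the relative interior of $M$. His example, center of mass, violates independence, irrelevant information and even language invariance. He also showed how to make a selection function representation independent, in general at the price of continuity.

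These findings suggest that the evidential view conflicts with most of the axiomatic one. We show that, for closed convex sets on finite state spaces, the conflict is confined to obstinacy. The reason is structural. The principles of relativization, independence, irrelevant information and representation independence all concern two operations on constraint sets, product and substitution. We determine all selection functions that commute with both. They correspond one-to-one to renaming-invariant choices on the *prime* sets (theorem 4.2), and almost every set, in the topological sense, is prime. Requiring continuity restricts a continuous choice only near the non-prime sets (theorem 4.3).

It follows that an estimator derived from any symmetric model of the evidence can be adopted on the prime sets without harm to relativization, independence or irrelevant information. For center of mass we obtain a continuous interior rule with every Paris–Vencovská principle except obstinacy, and a set-valued companion that is both representation independent and continuous (corollary 4.4). No change to other symmetric priors with positive densities achieves this (proposition 3.1).

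Jaeger (2001, 2003) pursued the evidential view through statistical models for constraints and through equivariance. Hawes (2007) tested further inference processes against the Paris–Vencovská list. Csiszár (1991) and Trésor, van de Laar and de Vries (2026) characterize wider families of rules, but these minimize a fixed divergence, and so are obstinate. To our knowledge, no interior selection function satisfying relativization, independence and irrelevant information was known, with or without continuity.

The idea of selecting on a reduced state space and transporting the result back is Jaeger's. Our treatment of substitution follows the pattern of modular decomposition in combinatorics (Möhring & Radermacher 1984). Our treatment of products is related to Gruber's uniqueness theorem for direct sums of convex bodies (see Schneider 2014).

## 2 PRINCIPLES AND OPERATIONS

State spaces are finite and nonempty. We write $\Delta A$ for the set of probability measures on $A$, and $\Delta^n$ when $|A|=n$. By $\mathcal K A$ we denote the nonempty closed convex subsets of $\Delta A$. With the Hausdorff metric, $\mathcal KA$ is compact. Members of $\mathcal K A$ with $|A|=2$ are written as intervals.

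The *support* of $M\in\mathcal KA$ consists of the states that have positive probability under some member of $M$. The other states are *null*. Every measure in the relative interior $\operatorname{ri}M$ has the same support as $M$.

A *selection function* $I$ assigns to every $M\in\mathcal KA$ a subset $I(M)\in\mathcal KA$ of $M$, and commutes with renaming of states. It is *point-valued* if all $I(M)$ are singletons, *continuous* if it is continuous on each $\mathcal KA$, and *interior* if always $I(M)\subseteq\operatorname{ri}M$. Maximum entropy and center of mass are denoted $I_{me}$ and $I_{cm}$.

**Definition 2.1** For $J\in\mathcal KB$ and $K\in\mathcal KC$, the *product* is
$$J\boxtimes K:=\{P\in\Delta(B\times C)\mid P{\restriction}B\in J,\ P{\restriction}C\in K\},$$
where ${\restriction}$ denotes marginalization. For $L\in\mathcal KD$, a state $d\in D$, and $J\in\mathcal KB$, the *substitution* $L[J]$ consists of the measures $(\lambda,q)$ with $\lambda\in L$ and $q\in J$. Here $(\lambda,q)$ is obtained from $\lambda$ by replacing $d$ with the states of $B$ and distributing $\lambda(d)$ according to $q$. We write $L[J_1,\dots,J_m]$ for substitution at several states.

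Substitution is the marginal extension of Walley (1991). Both operations are monotone and associative, the product is commutative, and substitutions at different states commute. Both are continuous. For the product this holds because a small change of one marginal can be realized by moving a small mass in that coordinate alone.

The principles can now be stated as follows.

- *Relativization.* Let $M=L[J,J']$ with $J\in\mathcal KB$, where $L=\Delta^2$ (Jaeger's version) or $L=\{(c,1-c)\}$ with $c>0$ (Paris's version). Then $\{P|B : P\in I(M),\,P(B)>0\}=I(J)$.
- *Strong independence.* $I(J\boxtimes K)=\{P\otimes Q\mid P\in I(J),\,Q\in I(K)\}$.
- *Irrelevant information.* $I(J\boxtimes K){\restriction}B=I(J)$. The case $K=\Delta C$ is language invariance.
- *Obstinacy.* If $I(M)\subseteq M^*\subseteq M$, then $I(M^*)=I(M)$.
- *Representation independence.* Let $\varphi:A\to C$ and $\varphi':A'\to C$ be maps, acting on measures by taking images. If $M=\varphi^{-1}\varphi M$, $M'=\varphi'^{-1}\varphi'M'$ and $\varphi M=\varphi'M'$, then $\varphi I(M)=\varphi'I(M')$.

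By the *Paris–Vencovská principles* we mean the list in (Paris 1994) that characterizes $I_{me}$ among point-valued rules on polytopes. It consists of equivalence, renaming, continuity, relativization, irrelevant information, obstinacy, open-mindedness and independence. The first two are built into our definitions. Open-mindedness says that the selected measure has the same support as $M$, so it holds for interior rules. Independence prescribes the product measure as the conditional on the first block of $\{(c,1-c)\}[\{j\}\boxtimes\{k\},\Delta^4]$, so it follows from relativization and strong independence.

We use the standard facts that $I_{me}$ is continuous and open-minded, and satisfies relativization and strong independence.

**Definition 2.2** A selection function $S$ is *compositional* if always
$$S(J\boxtimes K)=S(J)\boxtimes S(K),\qquad S(L[J])=S(L)[S(J)].\tag{1}$$

**Lemma 2.3** Let $S$ be compositional.

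(a) $S$ fixes singletons and simplices, and commutes with adding null states.

(b) $S$ satisfies relativization, irrelevant information and representation independence.

(c) $I_{me}\circ S$ is point-valued and satisfies relativization, strong independence and irrelevant information. It is continuous if $S$ is.

**Proof:** (a) Singletons are fixed by every selection function. By symmetry, $S(\Delta^2)=[1-v,v]$ with $v\ge 1/2$. On $S(\Delta^3)=S(\Delta^2)[S(\Delta^2)]$, one state has maximal probability $v$ and the others $v^2$. Symmetry forces $v=1$. Larger simplices are iterated substitutions of $\Delta^2$. Adding null states is substitution into $\{(1,0,\dots,0)\}$.

(b) The first two principles follow from (1) and (a). If $M=\varphi^{-1}\varphi M$, then $M$ arises from $\varphi M$ by deleting the null states outside the range of $\varphi$ and substituting simplices for the others. Hence $\varphi S(M)=S(\varphi M)$.

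(c) Combine (1) and (a) with the properties of $I_{me}$. □

| | Relativization | Obstinacy | Strong Indep. | Irrelevant Inform. | Continuity | Repres. Indep. | Interior |
|---|---|---|---|---|---|---|---|
| $I_{me}$ | + | + | + | + | + | − | − |
| $I_{cm}$ | + | − | − | − | − | − | + |
| $S$ | + | − | − | + | + | + | − |
| $I_{me}\circ S$ | + | − | + | + | + | − | + |

Table 1: The Classical Rules and Those of Corollary 4.4 (for Small $\varepsilon_n$)

## 3 TWO OBSTACLES TO INTERIOR SELECTION

An interior rule cannot be obstinate. If $I([0.6,0.9])=[u,v]$ with $v<0.9$, then obstinacy gives $I([u,0.9])=[u,v]$, which contains an endpoint. So maximizing a fixed function over $M$ will never produce an interior rule.

A more promising idea is to keep the Bayesian reading of center of mass and replace the uniform prior. Suitably scaled Dirichlet priors do restore language invariance. But this approach cannot reach irrelevant information.

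**Proposition 3.1** For each $n$, let $\rho_n$ be a permutation invariant probability measure on $\Delta^n$ with a positive density. The rule that selects the mean of $\rho_n$ conditioned on $M$ violates irrelevant information on some product of full-dimensional polytopes.

**Proof:** Suppose not. Draw $P$ from the prior on $\Delta(B\times C)$. For a full-dimensional polytope $K$, let $\mu$ be the law of $P{\restriction}B$ given $P{\restriction}C\in K$. Then $\mu$ and $\rho_{|B|}$ have the same mean on each full-dimensional polytope.

When a hyperplane cuts $\Delta B$ in two, the distinct means of the parts and the mean of the whole determine the masses of the parts. So the two laws agree on half-spaces, and are equal by the Cramér–Wold theorem. As $K$ was arbitrary, $P{\restriction}B$ has law $\rho_{|B|}$ and is independent of $P{\restriction}C$.

Now take $A=\{0,1\}^k$, and for $s\neq0$ put $X_s=\sum_a(-1)^{s\cdot a}P(a)$. Linear changes of coordinates modulo 2 show that the $X_s$ are pairwise independent, and that $c:=EX_s^2>0$ depends on neither $s$ nor $k$. By Parseval's identity and Chebyshev's inequality,
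$$\sum_aP(a)^2=2^{-k}\Big(1+\sum_{s\ne0}X_s^2\Big)\longrightarrow c\quad\text{in probability as }k\to\infty.$$
Marginalization can only increase the sum of squares. So for each power of two $m$, $\rho_m$-almost every measure has sum of squares at least $c$. For $m>1/c$, a neighborhood of the uniform distribution then has prior probability zero, a contradiction. □

## 4 COMPOSITIONAL SELECTION FUNCTIONS

### 4.1 THE DIFFICULTY

Jaeger's transformation $I\to\tilde I$ merges the states that the constraints do not distinguish, applies $I$, and extends the result back. Merging alone does not secure relativization. For $M=\{P\in\Delta^4\mid p_1=p_2\}$, the set $\tilde I_{me}(M)$ consists of all $(\frac13,\frac13,s,\frac13-s)$. Its conditionals on the first three states include $(\frac12,\frac12,0)$, whereas on three states the same constraint yields only the uniform distribution. (So the relativization clause of theorem 4.9 in (Jaeger 1998) needs a further hypothesis.)

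We shall instead take $M$ apart completely, select on the pieces, and reassemble by (1). The difficulty is that $M$ may come apart in many ways, and all must give the same result. Two identities show that (1) also constrains sets that are neither products nor substitutions.

For the first, let $J^+:=\Delta^2[J]$ be $J$ with one new, unconstrained state $0$. The constraints defining $J^+\boxtimes K^+$ are homogeneous and do not involve the state $(0,0)$. Hence
$$J^+\boxtimes K^+=(J\boxplus K)^+,\tag{2}$$
where $J\boxplus K$ consists of the members of $J^+\boxtimes K^+$ that vanish at $(0,0)$, with that state deleted. The operation $\boxplus$ is monotone. It is also continuous, since $M\mapsto M^+$ is a continuous injection of a compact space.

For the second, let $H_t:=\{P\in\Delta^3\mid p_1+p_2/2=t\}$ for $0\le t\le1$. A $2\times2$ table with equal marginals has equal off-diagonal entries. So, substituting at the middle state,
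$$\{(t,1-t)\}\boxtimes\{(t,1-t)\}=H_t[\{(\tfrac12,\tfrac12)\}].\tag{3}$$

Applying a compositional $S$ to (2) and (3), we find
$$S(J\boxplus K)=S(J)\boxplus S(K),\qquad S(H_t)=H_t.\tag{4}$$
Our main theorem says that there are no other hidden restrictions.

### 4.2 THE EXTENSION THEOREMS

**Definition 4.1** A *decomposition* of a set $M$ on $n$ states is a representation of $M$, up to renaming, as $J\boxtimes K$, $L[J]$ or $J\boxplus K$, with both constituents on fewer than $n$ states. The sets $\Delta^1$, $\Delta^2$, $H_t$ and their renamings are *rigid*. A set is *prime* if it is not rigid and has no decomposition. A *choice on primes* assigns to each prime $M$ a nonempty closed convex subset $F(M)$, and commutes with renaming.

**Theorem 4.2** Every choice $F$ on primes extends to exactly one compositional selection function $S$. If $F(M)\subseteq\operatorname{ri}M$ for all primes $M$, then $I_{me}\circ S$ is interior.

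**Theorem 4.3** For $n\ge2$, the family $\mathcal N_n$ of non-prime sets on $n$ states is closed and nowhere dense. Let $F$ be a choice on primes that is continuous on the primes, and let $\varepsilon_n>0$ for $n\geq 2$. Then there is a continuous compositional $S$ such that
$$S(M)=F(M)\quad\text{whenever }\operatorname{dist}(M,\mathcal N_n)\ge\varepsilon_n .$$
If $F(M)\subseteq\operatorname{ri}M$ for all primes $M$, then $S$ can be chosen so that $I_{me}\circ S$ is interior.

Let $\mathcal F_n$ be the family of sets on $n$ states that are not full-dimensional. It too is closed and nowhere dense.

**Corollary 4.4** For any $\varepsilon_n>0$ there is a selection function $S$ with the following properties.

(a) $I_{me}\circ S$ is point-valued, continuous and interior. It satisfies strong independence and all Paris–Vencovská principles except obstinacy.

(b) $S$ is continuous and representation independent. It satisfies relativization and irrelevant information.

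(c) Both functions equal $I_{cm}$ on all sets at distance at least $\varepsilon_n$ from $\mathcal N_n\cup\mathcal F_n$.

**Proof:** The Steiner point $st(M)$ is continuous in $M$, commutes with isometries, and lies in $\operatorname{ri}M$ (Schneider 2014). Center of mass is continuous outside $\mathcal F_n$. Put $\sigma=\min\{1,\operatorname{dist}(M,\mathcal F_n)/\varepsilon_n\}$, and apply theorem 4.3 and lemma 2.3 to $F(M)=(1-\sigma)\,st(M)+\sigma I_{cm}(M)$. □

**Example 4.5** Every interval except $[0,1]$ is prime. Take Jaeger's coin $J=[0.6,0.9]$ and his election forecast $K=[0.05,0.45]$. For small $\varepsilon_2$, the rule $I=I_{me}\circ S$ of the corollary selects $0.75$ and $0.25$, and on $J\boxtimes K$ it selects the product of these measures. If an unconstrained binary variable is added to the coin problem, center of mass moves to $35/48\approx0.729$, while $I$ stays at $0.75$.

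Jaeger also suggests reading an interval $[u,v]$ as a partial count, which gives the estimate $u/(1-v+u)$. This is symmetric and continuous on the prime intervals, so it may serve as $F$ on two states just as well.

### 4.3 HOW DECOMPOSITIONS OVERLAP

In this subsection all sets have full support. For a strictly positive $P\in M$ let
$$N_P(M):=\{\ell\in\mathbf R^A\mid \langle\ell,Q\rangle\ge0\text{ for all }Q\in M,\ \langle\ell,P\rangle=0\}.$$
This is a closed convex cone. Let $N(M)$ be the union of these cones. Its members are the *normals* of $M$. Note that $N(\Delta A)=\{0\}$.

Call $G\subseteq A$ a *module* of $M$ if $M=L[J]$ with $J\in\mathcal KG$. Then $L$ and $J$ are determined by $M$ and $G$. Equivalently, $M$ is closed under replacing the conditional on $G$ of one member by that of another.

Given $P$, let $E_G$ be the operator that replaces the values of a function on $G$ by their average under $P|G$. It is an orthogonal projection for the inner product $\sum_aP(a)f(a)g(a)$.

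**Lemma 4.6** (a) $M=\{Q\in\Delta A\mid\langle\ell,Q\rangle\ge0\text{ for all }\ell\in N(M)\}$.

(b) $N_P(J\boxtimes K)=N_{P{\restriction}B}(J)+N_{P{\restriction}C}(K)$, where the summands are read as functions of one coordinate.

(c) For $J\in\mathcal KG$ and $P=(\lambda,q)$ we have $N_P(L[J])=N_\lambda(L)+N_q(J)$. Here normals of $L$ are read as constant on $G$, and normals of $J$ as zero off $G$. The two summands of $\ell$ are $E_G\ell$ and $(1-E_G)\ell$.

**Proof:** (a) Let $Q\notin M$. If $Q$ is outside the affine hull of $M$, some $\ell$ vanishes on $M$ and is negative at $Q$. Otherwise, the segment from a point of $\operatorname{ri}M$ to $Q$ leaves $M$ at a strictly positive point. A functional that supports $M$ there and is not constant on $M$ gives a normal that is negative at $Q$.

In (b) and (c) the inclusions $\supseteq$ are immediate.

(b) Small perturbations of $P$ that keep both marginals stay in the product. So $\ell\in N_P$ annihilates them, and has the form $\ell_1(b)+\ell_2(c)$. Shift constants so that both terms have mean zero under $P$. Testing $\ell$ on $j\otimes(P{\restriction}C)$ for $j\in J$ shows that $\ell_1$ is a normal of $J$. The same argument applies to $\ell_2$.

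(c) Test $\ell$ on $(\lambda',q)$ for $\lambda'\in L$, and on $(\lambda,q')$ for $q'\in J$. □

In particular, $N(J\boxtimes K)=N(J)+N(K)$ and $N(L[J])=N(L)+N(J)$.

Two distinct states are *twins* if all normals agree on them. By the lemma, this means that $M=M_1[\Delta^2]$ with these two states as the module. A state is *free* if all normals vanish on it. If there are at least two states, this means that $M=M_1^+$. If $J\boxtimes K$ has twins, then $J$ or $K$ has twins. If $(b,c)$ is free in $J\boxtimes K$, then $b$ and $c$ are free.

**Lemma 4.7** Let $E,E'$ be rank one orthogonal projections of a Euclidean plane with no common eigenvector. A nonzero convex cone invariant under $E$, $1-E$, $E'$ and $1-E'$ is the whole plane.

**Proof:** The cone contains an eigenvector $e$ of $E$, and hence $E'e$ and $(1-E')e$. The components of these two vectors orthogonal to $e$ are nonzero, opposite, and in the cone. So the cone contains the line $e^\perp$. Repeating the argument with a vector on that line gives the line through $e$. □

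We first compare two substitutions.

**Lemma 4.8** Let $G_1,G_2$ be modules of $M$ such that $X=G_1\setminus G_2$, $Y=G_1\cap G_2$ and $Z=G_2\setminus G_1$ are nonempty. Then
$$M=L\big[T[J_X,J_Y,J_Z]\big],$$
where $J_X,J_Y,J_Z$ live on $X,Y,Z$, and $T$ is $\Delta^3$ or a singleton.

**Proof:** Put $W=X\cup Y\cup Z$. Fix a strictly positive $P\in M$, and let $E_i=E_{G_i}$. The space $\mathbf R^A$ is the orthogonal sum of:

- the spaces $V_X,V_Y,V_Z$ of mean zero functions vanishing off $X,Y,Z$, respectively;
- the space $V_W$ of functions constant on $W$;
- the plane $\Pi$ of mean zero functions that vanish off $W$ and are constant on each of $X,Y,Z$.

On the first four spaces $(E_1,E_2)$ acts as $(0,1)$, $(0,0)$, $(1,0)$ and $(1,1)$. In $\Pi$, the eigenlines of $E_1$ consist of the functions constant on $X\cup Y$ and of those vanishing on $Z$. The eigenlines of $E_2$ consist of the functions constant on $Y\cup Z$ and of those vanishing on $X$. These four lines are distinct.

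By lemma 4.6(c), the cone $N_P(M)$ is invariant under $E_i$ and $1-E_i$. The operators $(1-E_1)E_2$, $(1-E_1)(1-E_2)$, $E_1(1-E_2)$ and $E_1E_2$ have norm less than one on $\Pi$. Their powers therefore converge to the projections onto $V_X,V_Y,V_Z,V_W$. So these four components of any $\ell\in N_P(M)$ lie in $N_P(M)$.

Suppose the component of $\ell$ in $\Pi$ is nonzero. The operators $(1-E_1)E_2E_1$ and $E_1E_2(1-E_1)$ vanish on the other four spaces, and one of them maps $\ell$ to a nonzero vector of $\Pi$. By lemma 4.7, $\Pi\subseteq N_P(M)$. Thus $(Q(X),Q(Y),Q(Z))$ is proportional to $(P(X),P(Y),P(Z))$ for all $Q\in M$.

By lemma 4.6(a), $M$ is therefore defined by homogeneous inequalities, each constant on $W$ or supported in one of $X,Y,Z$, possibly together with this proportionality. That is the claim. □

Next we compare a product with a substitution. This is where (2) and (3) turn out to be the only possibilities.

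**Lemma 4.9** Let $M=J\boxtimes K$ have no twins, where $|B|,|C|\ge2$. Let also $M=L[J']$ with a module $G$ such that $2\le|G|<|A|$. Then one of the following holds.

(i) $A\setminus G$ is a single free state, and $L=\Delta^2$.

(ii) Up to renaming, the two decompositions are the two sides of (3).

**Proof:** For a state $a$, define linear functionals $u(a)$ on $\operatorname{span}N(J')$ and $w(a)$ on $\operatorname{span}N(L)$ by
$$u(a)\ell=\ell(a),\qquad w(a)\ell=\ell(a)-\ell(G),$$
where $\ell(G)$ is the constant value on $G$. Let $z=(u,w)$. Then $u=0$ off $G$ and $w=0$ on $G$, so every $z(a)$ has a zero component. The map $z$ is injective, as there are no twins. By lemma 4.6(b),
$$z(b,c)+z(b',c')=z(b,c')+z(b',c).\tag{5}$$

If $w=0$ everywhere, injectivity gives $|A\setminus G|=1$. All normals of $L$ are then constant, hence zero, and (i) holds.

Otherwise choose $r$ with $w(r)\ne0$. Since $|G|\ge2$, there is also a state $a$ with $u(a)\ne0$. Suppose $a$ and $r$ differ in both coordinates. By (5), the values of $z$ at the other two corners of their rectangle add up to $(u(a),w(r))$. These values must then be $z(a)$ and $z(r)$, contrary to injectivity.

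So we may assume $a=(b,c)$ and $r=(b,c')$. For every $b'\neq b$, equation (5) gives $z(b',c')-z(b',c)=(-u(a),w(r))$. Since $z(b',c')\ne z(r)$, this forces
$$z(b',c')=(-u(a),0),\qquad z(b',c)=(0,-w(r)).$$
By injectivity $|B|=2$. The same argument applied to $a$ and $(b',c)$ gives $|C|=2$. Moreover, $G=\{(b,c),(b',c')\}$.

Neither $J$ nor $K$ is $\Delta^2$, as there are no twins. Choose nonzero $\ell\in N_j(J)$ and $\ell'\in N_k(K)$, and put $P=j\otimes k$. The cone $N_P(M)$ spans the plane $\Pi$ with orthogonal basis $\ell,\ell'$. It is invariant under the projections onto $\ell$ and $\ell'$, and under $E_G$ and $1-E_G$. Neither $\ell$ nor $\ell'$ is constant on $G$ or zero off $G$, so neither is an eigenvector of $E_G$. Lemma 4.7 gives $N_P(M)=\Pi$, whence $J=\{j\}$ and $K=\{k\}$.

Finally, the line $(1-E_G)\Pi$ consists of normals of $J'$. Its members vanish off $G$ and are sums of functions of one coordinate, so they take opposite values at the two states of $G$. Thus $J'=\{(\frac12,\frac12)\}$. This implies $j(b)=k(c')$, and we have (ii). □

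It remains to compare products with each other.

**Lemma 4.10** Let $M$ have no twins.

(a) If $M=J\boxtimes K=J'\boxtimes K'$ for two product structures on $A$, then there are a common refinement $A=A_{11}\times A_{12}\times A_{21}\times A_{22}$ and sets $J_{ij}\in\mathcal KA_{ij}$ with
$$J=J_{11}\boxtimes J_{12},\quad K=J_{21}\boxtimes J_{22},\quad J'=J_{11}\boxtimes J_{21},\quad K'=J_{12}\boxtimes J_{22}.$$

(b) If $M^+$ has no twins either, then $M$ does not have both a $\boxtimes$-decomposition and a $\boxplus$-decomposition.

**Proof:** Let $V=\operatorname{span}N(M)$. Identify each state with its evaluation functional on $V$, so that $A\subseteq V^*$. Let $U=\operatorname{span}(A-A)$ and $\beta(P)=\sum_aP(a)\,a$. By lemma 4.6(a), $M=\beta^{-1}\beta(M)$.

Suppose $M=J\boxtimes K$. By lemma 4.6(b), a difference $(b,c)-(b',c)$ does not depend on $c$ and vanishes on $N(K)$. The corresponding statement holds for the other coordinate. So $U=U_B\oplus U_C$, where the summands are spanned by the two kinds of differences. Let $\pi$ be the projection onto $U_B$ along $U_C$.

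Call a set $T$ *$\pi$-closed* if $t'+\pi(t-t')\in T$ for all $t,t'\in T$. This condition is symmetric in $\pi$ and $1-\pi$. The set $A$ is $\pi$-closed. So is $\beta(M)$, because $(P{\restriction}B)\otimes(Q{\restriction}C)\in M$ for $P,Q\in M$.

(a) Let $\pi'$ belong to the second product structure, and let $a$ be a vertex of $\operatorname{conv}A$. The cone generated by $A-a$ is pointed, spans $U$, and is invariant under $\pi$, $1-\pi$, $\pi'$ and $1-\pi'$. If $v$ generates an extreme ray, the equation $v=\pi v+(1-\pi)v$ shows that $v$ is an eigenvector of $\pi$. Likewise it is one of $\pi'$. Such vectors span $U$, so $\pi$ and $\pi'$ commute.

Now let $T$ be closed under both, and let $t_0\in T$. Then $T-t_0=\pi(T-t_0)+(1-\pi)(T-t_0)$, and both summands are $\pi'$-closed. Hence $T-t_0$ is the sum of its projections to the four joint eigenspaces $U_{ij}$.

For $T=A$ this gives the refinement of the state space. Next take $T=\beta(M)$. The $U_{ij}$-component of $\beta(P)-a$ depends only on $P{\restriction}A_{ij}$. So $M=\beta^{-1}\beta(M)$ is defined by separate conditions on the four marginals. Taking marginals of $M$ gives the four equations.

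(b) Let $M=J\boxplus K$, and let $\pi$ belong to $M^+=J^+\boxtimes K^+$. The set $M^+$ has the same space $V$ as $M$, and its extra state is the functional $0$. Thus $A^+=A\cup\{0\}=X+Y$, where $X=\pi A^+$ and $Y=(1-\pi)A^+$ are subsets of $A^+$.

Choose nonzero vertices $x$ of $\operatorname{conv}X$ and $y$ of $\operatorname{conv}Y$. Then $a=x+y$ is a vertex of $\operatorname{conv}A^+$. Since $-a=(x-a)+(y-a)$, the sets $A-a$ and $A^+-a$ generate the same cone. As in (a), $\pi$ therefore commutes with the projection $\pi'$ of any $\boxtimes$-decomposition of $M$.

Since $A$ is $\pi'$-closed and $0\notin A$, one of $\pi'$ and $1-\pi'$ vanishes nowhere on $A$. Say it is $\pi'$. For arbitrary nonzero $x\in X$ and $y\in Y$ we have $\pi'x+(1-\pi')y\in A$. Applying $1-\pi$ gives $(1-\pi')y\in A^+$. This vector is annihilated by $\pi'$, so it is $0$. Symmetrically, $(1-\pi')x=0$. Hence $\pi'$ is the identity, and one factor of the $\boxtimes$-decomposition has a single state, a contradiction. □

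### 4.4 CONSTRUCTION OF THE EXTENSION

**Proof of theorem 4.2:** Uniqueness follows by induction on the number of states from (1), (4) and lemma 2.3(a).

For existence, put $S(M)=F(M)$ on primes and $S(M)=M$ on rigid sets. This covers all sets on at most two states. Let $n\ge3$. Assume that $S$ is defined on fewer than $n$ states, and commutes with all three operations whenever the composite set has fewer than $n$ states. In particular, it fixes all simplices and singletons of these sizes.

Each decomposition of a set $M$ on $n$ states yields a *candidate* $S(J)\boxtimes S(K)$, $S(L)[S(J)]$ or $S(J)\boxplus S(K)$. By monotonicity, candidates are subsets of $M$. We show that they all coincide, and that they equal $M$ if $M$ is rigid. Their common value then defines $S(M)$, respects renaming, and carries the induction forward.

*Step 1: null states.* Suppose $M$ has null states, and let $M_0$ be $M$ regarded on its support. On the constituents, $S$ commutes with adding null states. So do the three operations, and a substitution at a null state only adds null states. By induction, every candidate is $S(M_0)$ with null states added. From now on $M$ has full support, and hence so have its constituents.

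*Step 2: two modules.* If the modules are disjoint, the description of modules by replacement of conditionals gives $M=L[J_1,J_2]$. Both candidates are then $S(L)[S(J_1),S(J_2)]$. If they are nested, it gives $M=L[L'[J]]$, and both candidates are $S(L)[S(L')[S(J)]]$.

Otherwise lemma 4.8 applies. Grouping either pair of states writes $T$ as $T_2[T_1]$, where $T_1,T_2$ are simplices or singletons and so are fixed by $S$. Hence both candidates equal
$$S(L)\big[T[S(J_X),S(J_Y),S(J_Z)]\big].$$
Thus all substitutions give the same candidate.

*Step 3: twins.* Suppose that $M=J\boxtimes K$ has twins, or that $M=J\boxplus K$ and $M^+$ has twins. By symmetry we may assume that $J$, respectively $J^+$, has twins $b,b'$. There are three cases:

- $M=J\boxtimes K$ and $J=J_1[\Delta^2]$. Then $M=(J_1\boxtimes K)[\Delta^2,\dots,\Delta^2]$.
- $M=J\boxplus K$ and $b,b'\ne0$, so that $J=J_1[\Delta^2]$. Then $M=(J_1\boxplus K)[\Delta^2,\dots,\Delta^2]$.
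- $M=J\boxplus K$ and $b'=0$, so that $J^+=J_1[\Delta^2]$. Then $M=(J_1\boxtimes K^+)[\Delta^2,\dots,\Delta^2]$, with one pair $\{(b,c),(0,c)\}$ for each $c\in C$.

In each case $M=M_1[\Delta^2,\dots,\Delta^2]$ with $M_1$ on fewer states, so $M$ itself has twins. The same three identities apply to the images of the constituents under $S$. (In the $\boxplus$ cases, $J^+$ and $K^+$ have fewer than $n$ states.) By induction the candidate is $S(M_1)[\Delta^2,\dots,\Delta^2]$, which is also the candidate of the substitution at any one of these pairs. By step 2, all candidates agree when $M$ has twins.

*Step 4: no twins.* If $M$ has a $\boxplus$-decomposition, step 3 shows that $M^+$ has no twins either.

Two $\boxtimes$-decompositions give the same candidate by lemma 4.10(a), namely the product of the four sets $S(J_{ij})$. For two $\boxplus$-decompositions, apply the same argument to $M^+$ and use $(S(J)\boxplus S(K))^+=S(J^+)\boxtimes S(K^+)$.

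A $\boxplus$-decomposition excludes a $\boxtimes$-decomposition by lemma 4.10(b). It also excludes a decomposition by substitution. Indeed, the module would be a module of $M^+=J^+\boxtimes K^+$ with at least two states outside it. Lemma 4.9 would then make $J^+$ a singleton, which it is not.

For a product and a substitution, apply lemma 4.9. In case (ii) both candidates are $M$. In case (i) the free state gives $J=J_1^+$ and $K=K_1^+$, and the substitution is $M=(J_1\boxplus K_1)^+$. Its candidate is
$$\big(S(J_1)\boxplus S(K_1)\big)^+=S(J_1)^+\boxtimes S(K_1)^+=S(J)\boxtimes S(K).$$

*Step 5: rigid sets.* The sets $H_0$ and $H_1$ are singletons. For $0<t<1$, the normals of $H_t$ are the multiples of $(1-t,\frac12-t,-t)$, which has distinct entries. On three states there is no $\boxtimes$-decomposition, and $\boxplus$ yields only $\Delta^3$. If $H_t=L[J]$ is a decomposition, lemma 4.6(c) shows that $L=\Delta^2$ and that $J$ is a singleton. The candidate is then $H_t$. This completes the induction.

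*Interior selection.* Call an inclusion $M'\subseteq M$ *good* if both sets have the same support and every member of $M'$ with that support lies in $\operatorname{ri}M$. Recall that $P\in\operatorname{ri}M$ if and only if, for each $Q\in M$, the point $P_\delta=P+\delta(P-Q)$ lies in $M$ for small $\delta>0$.

The three operations preserve good inclusions. In a product, $P_\delta$ is nonnegative and has admissible marginals for small $\delta$. In a substitution at a non-null state, with $P=(\lambda,q)$ and $Q=(\lambda',q')$, we have
$$P_\delta=\big(\lambda+\delta(\lambda-\lambda'),\ q+\delta'(q-q')\big),$$
where $0\le\delta'\to0$ as $\delta\to0$. Substitution at a null state is trivial. For $\boxplus$, use (2) and note that $M'\subseteq M$ is good whenever $M'^+\subseteq M^+$ is.

For rigid $M$ the inclusion $M\subseteq M$ is good, since $M$ is the intersection of a simplex with an affine subspace. If $F(M)\subseteq\operatorname{ri}M$ on primes, it follows by induction that $S(M)\subseteq M$ is always good. As $I_{me}$ is open-minded, $I_{me}(S(M))$ lies in $\operatorname{ri}M$. □

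**Proof of theorem 4.3:** The family $\mathcal N_n$ is the union of the compact family of rigid sets and of finitely many continuous images of compact spaces of pairs of constituents. So it is closed.

We have $\mathcal N_2=\{\Delta^2\}$. For $n\ge3$, consider the full-dimensional, strictly convex sets that contain only strictly positive measures. These are dense, and we claim they are prime. Rigid sets, and sets with a $\boxtimes$- or $\boxplus$-decomposition, contain measures with a zero entry. If a full-dimensional set of positive measures decomposes as $L[J]$, then for an extreme point $\lambda$ of $L$ its boundary contains $\{(\lambda,q)\mid q\in J\}$, and hence a segment. This proves the claim, so $\mathcal N_n$ is nowhere dense.

We now repeat the induction of the previous proof, choosing the values on primes as we go. Suppose $S$ is continuous on fewer than $n$ states. Its values on $\mathcal N_n$ are then determined, and they are continuous there. To see this, take a convergent sequence in $\mathcal N_n$. Every subsequence has a further subsequence that consists of rigid sets, or has decompositions of one fixed type with convergent constituents. Along it the values of $S$ converge to the value at the limit, because the operations are continuous.

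Dugundji's theorem (1951) states that a continuous map from a closed subset of a metric space into a convex subset of a normed space extends continuously to the whole space, with values in the same convex set. Support functions embed $\mathcal KA$ isometrically as such a convex set, with Minkowski combinations as convex combinations. So $S$ extends from $\mathcal N_n$ to a continuous map $\Phi_0:\mathcal KA\to\mathcal KA$.

Let $\Phi_1(M)$ be the convex hull of the nearest point projection of $\Phi_0(M)$ onto $M$. This projection is jointly continuous in the point and the set, so $\Phi_1$ is continuous. Average over the permutations $g$ of $A$:
$$\Phi(M):=\frac1{n!}\sum_g g^{-1}\Phi_1(gM).$$
The map $\Phi$ is continuous, commutes with renaming, satisfies $\Phi(M)\subseteq M$, and agrees with $S$ on $\mathcal N_n$. For prime $M$ define
$$S(M):=(1-\tau)\Phi(M)+\tau F(M),\qquad \tau=\min\{1,\operatorname{dist}(M,\mathcal N_n)/\varepsilon_n\}.$$
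This is continuous on the primes. It is also continuous at $\mathcal N_n$, since $\tau\to0$ there and all sets are uniformly bounded. It equals $F(M)$ when $\tau=1$.

Finally, $\tau>0$ on primes. So $F(M)\subseteq\operatorname{ri}M$ implies $S(M)\subseteq\operatorname{ri}M$, and the last assertion follows from theorem 4.2. □

The induction can also be started from $S(M)=M$ on all sets with at most $m$ states. The rule $I_{me}\circ S$ is then maximum entropy on these sets, while $F$ remains at our disposal on larger state spaces. So requiring obstinacy up to any fixed number of states does not restore the characterization of maximum entropy.

## 5 CONCLUSION

For closed convex constraint sets on finite state spaces, Jaeger's interiority condition is consistent with all the Paris–Vencovská principles except obstinacy, and inconsistent with that one. Once obstinacy is dropped, the remaining principles allow any continuous interior point-valued rule to be followed outside an arbitrarily small neighborhood of the non-prime sets. The axiomatic case for entropy maximization on a typical constraint set therefore depends on obstinacy.

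Some limits should be kept in mind. Non-prime sets are topologically exceptional but common in practice, and on them our rules follow center of mass only through the prime constituents. The representation independent rule $S$ is continuous, but unlike $\tilde I_{me}$ it makes no independence assumption across a product. Some loss of independence is unavoidable here (Halpern & Koller 2004). The continuous extension is not given in closed form, and we have not studied the complexity of finding decompositions. Finally, our results do not single out a model of how evidence is produced. They show that this model can be chosen on statistical grounds, and that it needs to be specified only for prime sets.
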